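# A Two-Thirds Law for Group Privacy in Regular Statistical Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Protecting every group of $K$ records is usually treated as $K$ times as expensive as protecting one record. Mechanism-specific accounting sharpens this rule for a given mechanism, but does not say how much data group privacy requires. We answer this question for learning *regular* models, on which Hellinger and total variation distance agree up to a constant factor. For constant $\varepsilon$, every regular model of metric dimension $D$ can be learned to Hellinger error $\alpha$ from
$$\tilde O\!\left(\frac{D}{\alpha^2}+\frac{K^{2/3}D}{\alpha^{4/3}}+\frac{K\sqrt D}{\alpha}\right)$$
samples, with $(\varepsilon,\delta)$-differential privacy for all groups of size $K$ in all datasets. For small $\alpha$ and $\delta\le\alpha^2/D$, one logistic regression model requires all three terms, so the bound is optimal up to logarithmic factors. On that model, the classic group privacy property requires $\Omega(KD/\alpha)$ samples. The construction also converts Euclidean estimators that tolerate sufficiently many corruptions into group-private ones. Our mechanisms are not computationally efficient.

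## 1 Introduction

Differential privacy (DP) protects single records, and its group privacy property extends this protection to $K$ records at $K$ times the privacy loss [1, 2]. The property matters when a secret is spread over records that the curator cannot link, such as those of relatives. To use it, one runs a private algorithm with parameter $\varepsilon/K$. For learning a distribution from a $D$-dimensional model to total variation error $\alpha$, this takes $\tilde O(D/\alpha^2+KD/\alpha)$ samples at constant $\varepsilon$ [3].

Schuchardt et al. [4] showed that such post-hoc reasoning can be wasteful. By analyzing groups and subsampling together, they obtained tight guarantees for subsampled Gaussian, Laplace and randomized response mechanisms. Their Gaussian bound is attained by a function that each group member moves by the same amount along one axis. As they point out, further progress needs more information about the function or the data.

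This leaves a more basic question: **how much data does group privacy require if the function can be designed for the learning problem?** Privacy must still hold for every dataset and every group. Only accuracy may rely on the statistical model.

We settle the worst-case answer for regular models, up to logarithms and for constant $\varepsilon$. For $1/\alpha\le K\le D^{3/2}/\alpha$, the sample complexity grows as $K^{2/3}$. For larger groups it is linear in $K$, with slope $\sqrt D/\alpha$ instead of $D/\alpha$.

The exponent has a short explanation. With $N$ samples, a group of size $K_0=\sqrt{DN}$ moves a robust estimator by no more than its statistical error $\sqrt{D/N}$. We modify the estimator so that a group of size $K\le K_0$ moves it by only a $\sqrt{K/K_0}$ fraction of that amount. Gaussian noise in $D$ dimensions then causes error $\sqrt D\cdot\sqrt{D/N}\cdot\sqrt{K/K_0}$, which equals $\alpha$ at $N=K^{2/3}D/\alpha^{4/3}$.

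In summary, we

- give a group-private learner with the above sample complexity for every regular model of finite metric dimension (Theorem 3.1),
- prove a matching lower bound against all mechanisms for one regular model, when $\alpha$ is small and $\delta\le\alpha^2/D$ (Theorem 3.2),
- show that a cost of order $KD$ returns under post-hoc analysis, under pure DP, and without regularity (Proposition 3.6),
- and convert estimators that tolerate $K_0\gtrsim K\log(1/\delta)/\varepsilon$ corruptions into group-private ones, with noise proportional to $\sqrt{K/K_0}$ (Theorem 3.7).

## 2 Background and preliminaries

**Problem setting.** A dataset is a tuple $x\in\mathbb A^N$ of records. The distance $d(x,x')$ is the number of positions in which two datasets differ. The mechanism is not told which records form a group.

**Definition 2.1.** A mechanism $M$ is *$(K,\varepsilon,\delta)$-private* if $\Pr[M(x)\in E]\le e^\varepsilon\Pr[M(x')\in E]+\delta$ for all events $E$ and all $x,x'$ with $d(x,x')\le K$.

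Throughout, $\varepsilon\in(0,1]$. In upper bounds, $\delta\in(0,1)$ and $\ell=\log(3/\delta)$. The letters $c,C$ denote positive universal constants, and $\tilde O$ hides factors polylogarithmic in all parameters, including $1/\delta$.

**Additive noise.** We use two standard facts [1, Theorems 3.6 and 3.22]. Laplace noise of scale $2s/\varepsilon$ makes two numbers at distance at most $s$ indistinguishable with parameters $(\varepsilon/2,0)$. Gaussian noise with covariance $(8\ell s^2/\varepsilon^2)I$ does the same for two vectors, with parameters $(\varepsilon/2,\delta/2)$.

**Statistical models.** For a distribution $P$, let $\psi_P$ be the square root of its density with respect to a dominating measure. The Hellinger distance is $d_{\rm H}(P,Q)=\|\psi_P-\psi_Q\|_{L^2}$. It always satisfies $d_{\rm TV}\le d_{\rm H}\le\sqrt{2d_{\rm TV}}$.

**Definition 2.2.** A model $\mathcal P$, i.e., a set of distributions on $\mathbb A$, is *$\kappa$-regular* if $d_{\rm H}(P,Q)\le\kappa\,d_{\rm TV}(P,Q)$ for all $P,Q\in\mathcal P$. It has *dimension at most $D$* if, for every $\rho\in(0,1/2]$, it contains a total variation $\rho$-cover of itself with at most $\rho^{-D}$ elements.

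A model with at most $2^D$ elements has dimension at most $D$. Section 4 gives examples of regular models.

**Definition 2.3.** A mechanism *learns $\mathcal P$ to error $\alpha$* if, for every $P\in\mathcal P$ and $x\sim P^N$, it outputs a distribution $\hat P$ with $\mathbb E\,d_{\rm H}(\hat P,P)^2\le\alpha^2$.

## 3 Model-specific group privacy

Our main results are the following two bounds.

**Theorem 3.1.** Let $\mathcal P$ be $\kappa$-regular with dimension at most $D$, where $D\ge1$. There is a $(K,\varepsilon,\delta)$-private mechanism that learns $\mathcal P$ to error $\alpha\in(0,1)$ from
$$N=\tilde O\!\left(\frac{\kappa^2D}{\alpha^2}+\Big(\frac{\kappa}{\alpha\varepsilon}\Big)^{4/3}K^{2/3}D+\frac{\kappa K\sqrt D}{\alpha\,\varepsilon^{3/2}}\right)$$
samples.

**Theorem 3.2.** There are universal constants $c,\alpha_0,\kappa_0>0$ such that, for every $D\ge2$, some $\kappa_0$-regular model $\mathcal L_D$ of dimension at most $D$ has the following property. For all $K\ge1$, $\alpha\le\alpha_0$ and $0\le\delta\le\alpha^2/D$, every $(K,1,\delta)$-private mechanism that learns $\mathcal L_D$ to error $\alpha$ uses
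$$N\ge c\left(\frac{D}{\alpha^2}+\frac{K^{2/3}D}{\alpha^{4/3}}+\frac{K\sqrt D}{\alpha}\right)$$
samples.

The difficulty in Theorem 3.1 is that the model need not be convex or smooth. Changing one record can make the best-fitting distribution jump by the full statistical error. We avoid such jumps by taking a center of all well-fitting distributions, in the manner of Kirszbraun's extension argument [5, 6].

**Penalized centers.** Let $(\psi_i)$ be finitely many points in a Euclidean space, with penalties $c_i\in\mathbb R\cup\{\infty\}$ that are not all infinite. Their *center* $h_c$ is the unique minimizer of
$$F_c(u)=\max_i\big\{\|u-\psi_i\|^2-c_i\big\}.$$
An index is *active* if it attains the maximum at $u=h_c$. A change in the penalties controls the *squared* displacement of the center (proof in Appendix A):

**Lemma 3.3.** There is a distribution $w$ on the active indices with $\mathbb E_w\psi=h_c$. If $w$ and $w'$ are such distributions for penalties $c$ and $c'$, then
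$$2\|h_c-h_{c'}\|^2\le\mathbb E_w[c'-c]+\mathbb E_{w'}[c-c'].$$

### 3.1 Group-private learning of regular models

Let $\mathcal Q$ be a finite $\kappa$-regular model. The vectors $\psi_Q$ with $Q\in\mathcal Q$ span a Euclidean space. Let $\mathcal Y$ consist of the sets $\{\psi_Q>\psi_{Q'}\}$ with $Q,Q'\in\mathcal Q$, and let $P_x$ be the empirical distribution of $x$. We measure fit by the score of Yatracos [7],
$$s_x(Q)=\max_{A\in\mathcal Y}|Q(A)-P_x(A)|,\qquad t(x)=\min_{Q\in\mathcal Q}s_x(Q).$$
Let $h(x)$ be the center of the points $\psi_Q$ under the penalties $4\kappa^2s_x(Q)^2$.

**Lemma 3.4.** For all datasets $x,x'$ with $d(x,x')\le k$ and all $Q\in\mathcal Q$,
$$\|h(x)-\psi_Q\|\le2\kappa\,s_x(Q),\qquad\|h(x)-h(x')\|^2\le12\kappa^2\,\frac kN\Big(t(x)+\frac kN\Big).$$

For $k\le N\,t(x)$, this bound on the effect of $k$ records grows only as $\sqrt k$. It holds for every choice of these records.

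**Mechanism.** Given $x$, we proceed in three steps.

1. Draw a standard Laplace variable $\zeta$ and set
$$\hat t=\frac KN+\max\Big\{0,\ t(x)+\frac{2K}{\varepsilon N}(\ell+\zeta)\Big\}.$$
2. Draw a standard Gaussian vector $g$ and set $z=h(x)+\sigma g$, where $\sigma^2=96\,\ell\kappa^2K\hat t/(\varepsilon^2N)$.
3. Output a $\hat Q\in\mathcal Q$ that minimizes $\|z-\psi_{\hat Q}\|$.

The guarantee also covers data from outside the model:

**Theorem 3.5.** This mechanism is $(K,\varepsilon,\delta)$-private. Let $L=\log(2|\mathcal Q|)$. For every distribution $P$, every $Q^*\in\mathcal Q$, and $\xi=d_{\rm TV}(P,Q^*)$, its output on $x\sim P^N$ satisfies
$$\mathbb E\,d_{\rm H}(\hat Q,Q^*)^2\le C\kappa^2\left[\xi^2+\frac LN+\frac{\ell KL}{\varepsilon^2N}\left(\xi+\sqrt{\frac LN}+\frac{\ell K}{\varepsilon N}\right)\right].$$

Theorem 3.1 follows by taking $\mathcal Q$ to be a cover of $\mathcal P$. The proofs are in Appendix B.

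**Insertion and removal.** The privacy proof only uses that each $P_x(A)$ changes by at most $K/N$. If counts are divided by a public number $N$, it therefore also covers the relation of [4] with $K_+$ insertions and $K_-$ removals, for $K_++K_-\le K$.

### 3.2 Tightness of the two-thirds law

The hard model is a logistic regression with twice as many design points as coefficients. We choose the design using Kashin's theorem [8]: there is a universal $\beta\in(0,1/2]$ such that, for all $q\ge1$ and $m=2q$, some $q$-dimensional subspace $V\subset\mathbb R^m$ satisfies
$$\|v\|_1\ge2\beta\sqrt m\,\|v\|_2\qquad\text{for all }v\in V.\tag{1}$$
Set $q=\lfloor D/2\rfloor$ and $\Theta=\{\theta\in V:\|\theta\|_2\le\beta\sqrt q\}$. The model $\mathcal L_D$ consists of the distributions
$$P_\theta(j,y)=\frac1m\cdot\frac{e^{y\theta_j}}{2\cosh\theta_j},\qquad j\in\{1,\dots,m\},\quad y\in\{-1,1\},\quad\theta\in\Theta.$$

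*Proof sketch for Theorem 3.2.* Each design point receives about $\lambda=N/m$ labels. Their sum fluctuates by only $\sqrt\lambda$, so it can be replaced by an independent copy by flipping about $\sqrt\lambda$ labels. A group of $K$ records can thus redraw the sufficient statistics of $b\approx K/\sqrt\lambda$ design points without changing their distribution. An accurate estimator must correlate with these statistics, while privacy limits the correlation within each block of $b$ points. Comparing the two gives $\alpha^2\gtrsim b/\lambda\approx K/\lambda^{3/2}$. The full proof is in Appendix C.

### 3.3 When the linear cost is unavoidable

The improvement needs a direct analysis of groups, a positive $\delta$, and some assumption on the model (proof in Appendix C.5):

**Proposition 3.6.** Let $D\ge12$, $\alpha\le\alpha_0$ and $\delta\le\alpha^2/D$. Consider learning to error $\alpha$.

1. On $\mathcal L_D$, every $(1,1/K,\delta/K)$-private learner needs $N\ge cKD/\alpha$.
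2. On $\mathcal L_D$, every $(K,1,0)$-private learner needs $N\ge cKD/\alpha$.
3. Without the regularity assumption, there is a model of dimension at most $D$ on which every $(K,1,\delta)$-private learner needs $N\ge cKD/\alpha^2$.

Item 1 covers every learner whose $(K,1,\delta)$-privacy is deduced from the classic group privacy property. For $K\ge1/\alpha$, Theorem 3.1 improves on all of them by a factor of $\min\{(K\alpha)^{1/3},\sqrt D\}$, up to logarithms.

### 3.4 From robust estimators to group-private estimators

Penalized centers also apply without a model. Let $\mathbb A$ be finite and let $T:\mathbb A^N\to\mathbb R^D$ be any function. Call a dataset $x$ *stable* if $\|T(x')-T(x)\|\le\Delta$ whenever $d(x,x')\le K_0$.

**Theorem 3.7.** Let $\Delta>0$ and $K_0\ge40\,\ell K/\varepsilon$. There is a $(K,\varepsilon,\delta)$-private mechanism that, on every stable $x$, aborts with probability at most $\delta$ and otherwise outputs a draw from $\mathcal N(h(x),\sigma^2I)$, where
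$$\|h(x)-T(x)\|\le\Delta,\qquad\sigma=\frac{8\Delta}{\varepsilon}\sqrt{\frac{\ell K}{K_0}}.$$

The proof is in Appendix D. At constant $\varepsilon$, the error is $\tilde O(\Delta+\Delta\sqrt{DK/K_0})$. Calibrating Gaussian noise directly to $\Delta$ would give $\tilde O(\Delta\sqrt D)$.

### 3.5 Limitations and future work

**Limitations.** Our learner enumerates a cover of the model, which is exponentially large in $D$, and Theorem 3.7 enumerates datasets. The bounds match only for constant $\varepsilon$ and $\kappa$. Theorem 3.2 concerns the hardest regular models, and particular models may need fewer samples.

**Future work.** It remains to determine the sample complexity model by model, and to find its optimal dependence on $\varepsilon$. Efficiently computable centers would also be useful, since they could serve as base mechanisms in the subsampling framework of [4].

## 4 Application to specific models

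Regularity can be checked through a moment condition. Both results in this section are proved in Appendix E.

**Proposition 4.1.** Suppose that the members of $\mathcal P$ are mutually absolutely continuous, and let $C_1\ge1$. If for all $P,Q\in\mathcal P$ the log-likelihood ratio $\Lambda=\log(dQ/dP)$ satisfies $\mathbb E_P\Lambda^2\le C_1(\mathbb E_P|\Lambda|)^2<\infty$, then $\mathcal P$ is $23C_1^{3/2}$-regular.

Under a log-concave measure, the $L^2$ and $L^1$ norms of a polynomial agree up to a factor that depends only on its degree [9]. Hence nondegenerate Gaussians form a regular model, as do the exponential tilts of any log-concave density. In both cases $\kappa$ is a universal constant.

**Corollary 4.2.** Let $n,R\ge2$, and consider the Gaussians $\mathcal N(\mu,\Sigma)$ on $\mathbb R^n$ with $\|\mu\|\le R$ and $R^{-1}I\preceq\Sigma\preceq RI$. They can be learned to error $\alpha$ with $(K,1,\delta)$-privacy from
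$$\tilde O\!\left(\frac{n^2}{\alpha^2}+\frac{K^{2/3}n^2}{\alpha^{4/3}}+\frac{Kn}{\alpha}\right)$$
samples. For $\alpha\le c$ and $\delta\le1/2$, at least $cKn/\alpha$ samples are necessary. The two bounds then match up to logarithms when $K\ge n^3/\alpha$.

## 5 Related work

**Group privacy amplification.** Schuchardt et al. [4], Ganesh [10] and Jiang et al. [11] derive group privacy guarantees for subsampled mechanisms. These works take the mechanism as given. We optimize over all mechanisms, and our lower bound applies to subsampled and iterative ones as well.

**User-level privacy.** If the groups are known and each consists of $K$ independent samples, the privacy term in the total sample size grows only as $\sqrt K$. This was shown for mean estimation [12], and Ghazi et al. [13] gave a general transformation. See [14] for recent work on discrete distributions. Combining [13] with [3] gives $\tilde O(D/\alpha^2+\sqrt KD/\alpha+K)$ samples for known groups in our setting. Theorem 3.2 shows that unknown groups are polynomially more expensive, even on regular models.

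**Hypothesis selection and robustness.** Bun et al. [3] combine minimum-distance ideas with the exponential mechanism. Hopkins et al. [15] and Asi et al. [16] use the exponential mechanism to privatize robust estimators. Applied to groups, these conversions need tolerance to about $KD$ corruptions. Theorem 3.7 also covers tolerances between about $K$ and $KD$.

**Sensitivity reduction.** Calibrating noise to a privately checked local bound follows [17, 18]. The convexity argument behind Lemma 3.3 is classical [5, 6]. A related square-root stability bound for projections was used for private sampling in [19].

**Lower bounds.** We build on fingerprinting in its score-based form [20, 21, 22], the identity behind the van Trees inequality [23], the private Assouad lemma [24], and packing [25]. Our addition is to fingerprint blocks of sufficient statistics that one group can redraw. Couplings of counts, and an exponent of $2/3$, also occur in private identity testing [26]. There the exponent already appears in the dependence on $\varepsilon$ for single records, which by Proposition 3.6 is not the case here.

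## 6 Conclusion

For regular models and constant $\varepsilon$, we determined the worst-case sample complexity of group-private learning up to logarithms, for small $\alpha$ and $\delta$. It grows as $K^{2/3}$ over a wide range of group sizes, and its eventual slope is smaller than the post-hoc slope by a factor of $\sqrt D$. Designing the estimator for groups can therefore save a polynomial factor in data, with no change to the privacy definition.

## A Proof of Lemma 3.3

The function $F_c$ is strongly convex, so it has a unique minimizer. Its subdifferential at $h_c$ is the convex hull of the vectors $2(h_c-\psi_i)$ over active $i$. This set contains zero, which gives $w$.

Since $\mathbb E_w\psi=h_c$ and $w$ is supported on active indices, every $u$ satisfies
$$\mathbb E_w\big[\|u-\psi\|^2-c\big]=F_c(h_c)+\|u-h_c\|^2.\tag{2}$$
We may assume that $\mathbb E_wc'$ and $\mathbb E_{w'}c$ are finite, as the claim is trivial otherwise. A maximum is at least an average, so (2) gives
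$$F_{c'}(h_{c'})\ge\mathbb E_w\big[\|h_{c'}-\psi\|^2-c'\big]=F_c(h_c)+\|h_c-h_{c'}\|^2-\mathbb E_w[c'-c].$$
Adding the same inequality with $c$ and $c'$ exchanged proves the lemma. ∎

## B Proof of the upper bound

### B.1 Proof of Lemma 3.4

Write $r_Q=\kappa s_x(Q)$ and $r_0=\kappa t(x)$, and let $F$ be the objective with penalties $4r_Q^2$. For any $Q,Q'$, some $A\in\mathcal Y$ has $Q(A)-Q'(A)=d_{\rm TV}(Q,Q')$. Regularity and the triangle inequality thus give, for every dataset,
$$\|\psi_Q-\psi_{Q'}\|\le\kappa\,d_{\rm TV}(Q,Q')\le r_Q+r_{Q'}.$$

**Accuracy.** Let $w$ be as in Lemma 3.3, and draw $Q,Q'$ independently from $w$. Then
$$\mathbb E_w\|h(x)-\psi\|^2=\tfrac12\mathbb E\|\psi_Q-\psi_{Q'}\|^2\le\tfrac12\mathbb E(r_Q+r_{Q'})^2\le2\,\mathbb E_wr^2.$$
The definition of $F$ and (2) now yield
$$-4r_0^2\le F(h(x))\le-2\,\mathbb E_wr^2.$$
In particular $F(h(x))\le0$, which is the first claim. We also obtain $\mathbb E_wr\le\sqrt2\,r_0$.

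**Sensitivity.** Let primes denote the same quantities for $x'$, and let $\eta=\kappa k/N$. Then $|r'_Q-r_Q|\le\eta$ for all $Q$, and $r_0'\le r_0+\eta$. Therefore
$$\mathbb E_w[r'^2-r^2]\le2\sqrt2\,\eta r_0+\eta^2,\qquad\mathbb E_{w'}[r^2-r'^2]\le2\sqrt2\,\eta(r_0+\eta)+\eta^2.$$
Lemma 3.3 gives
$$\|h(x)-h(x')\|^2\le8\sqrt2\,\eta r_0+(4\sqrt2+4)\eta^2\le12\,\eta(r_0+\eta).\qquad∎$$

### B.2 Proof of Theorem 3.5

**Privacy.** Fix $x,x'$ with $d(x,x')\le K$. Since $|t(x)-t(x')|\le K/N$, the laws of $\hat t$ satisfy $\nu_x\le e^{\varepsilon/2}\nu_{x'}$.

Call a value $\tau$ good if $\tau\ge t(x)+K/N$. Under $x$, the value $\hat t$ is good unless $\zeta<-\ell$, which has probability $\delta/6$. For good $\tau$, Lemma 3.4 gives $\|h(x)-h(x')\|^2\le12\kappa^2K\tau/N$. The two laws of $z$ given $\hat t=\tau$ are then $(\varepsilon/2,\delta/2)$-indistinguishable. For every event $E$,
$$\Pr_x[z\in E]\le\frac\delta6+\int\Big(e^{\varepsilon/2}\Pr_{x'}[z\in E\mid\hat t=\tau]+\frac\delta2\Big)\,d\nu_x(\tau)\le e^\varepsilon\Pr_{x'}[z\in E]+\delta.$$
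Step 3 is post-processing.

**Accuracy.** Let $v=\psi_{\hat Q}-\psi_{Q^*}$. The choice of $\hat Q$ implies $\|v\|^2\le2\langle z-\psi_{Q^*},v\rangle$. By Lemma 3.4,
$$\|v\|\le4\kappa\,s_x(Q^*)+2\sigma\Gamma,\qquad\Gamma=\max_{Q\ne Q^*}\frac{|\langle g,\psi_Q-\psi_{Q^*}\rangle|}{\|\psi_Q-\psi_{Q^*}\|}.$$
Here $\Gamma$ is the largest absolute value of fewer than $|\mathcal Q|$ standard Gaussians, so $\mathbb E\Gamma^2\le CL$. It is independent of $\sigma$.

Next, $s_x(Q^*)\le\xi+\max_{A\in\mathcal Y}|P(A)-P_x(A)|$. Hoeffding's inequality and $|\mathcal Y|\le|\mathcal Q|^2$ give $\mathbb E\,s_x(Q^*)^2\le C(\xi^2+L/N)$. Since $t(x)\le s_x(Q^*)$, we also have
$$\mathbb E\,\hat t\le C\Big(\xi+\sqrt{L/N}+\frac{\ell K}{\varepsilon N}\Big).$$
Substituting these bounds into $\mathbb E\|v\|^2\le32\kappa^2\,\mathbb E\,s_x(Q^*)^2+8\,\mathbb E\sigma^2\,\mathbb E\Gamma^2$ proves the theorem. ∎

### B.3 Proof of Theorem 3.1

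For $N\ge2$, let $\mathcal Q\subseteq\mathcal P$ be a $(1/N)$-cover with at most $N^D$ elements. Then $L\le\bar L:=2D\log N$. Every $P\in\mathcal P$ has a $Q^*\in\mathcal Q$ with $\xi\le1/N$ and $d_{\rm H}(P,Q^*)\le\kappa/N$. Theorem 3.5 gives
$$\mathbb E\,d_{\rm H}(\hat Q,P)^2\le C\kappa^2\left[\frac{\bar L}N+\frac{\ell K\bar L^{3/2}}{\varepsilon^2N^{3/2}}+\frac{\ell^2K^2\bar L}{\varepsilon^3N^2}\right].$$
Requiring each of the three contributions to be at most $\alpha^2/3$ yields the three terms of the theorem. ∎

## C Proof of the lower bounds

### C.1 Properties of the model

We claim that all $\theta,\theta'\in\Theta$, with $v=\theta-\theta'$, satisfy
$$\frac{\beta\|v\|}{5\sqrt m}\le d_{\rm TV}(P_\theta,P_{\theta'})\le d_{\rm H}(P_\theta,P_{\theta'})\le\frac{\|v\|}{2\sqrt m}.\tag{3}$$

For the upper bound, the square root of the label distribution at design point $j$ is a curve in $\mathbb R^2$, parametrized by $\theta_j$, with speed $\frac12\operatorname{sech}\theta_j\le\frac12$.

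For the lower bound, at most $2\beta^2q=\beta^2m$ indices have $|\theta_j|>1$ or $|\theta'_j|>1$. They contribute at most $\beta\sqrt m\|v\|$ to $\|v\|_1$. By (1), the other indices contribute at least $\beta\sqrt m\|v\|$. The bound follows because $d_{\rm TV}=\frac1{2m}\sum_j|\tanh\theta_j-\tanh\theta'_j|$ and $\tanh'\ge2/5$ on $[-1,1]$.

Thus $\mathcal L_D$ is $\kappa_0$-regular with $\kappa_0=5/(2\beta)$. By (3) and a volume bound, it contains a $\rho$-cover of size at most $(1+1/\rho)^q\le\rho^{-2q}\le\rho^{-D}$ for $\rho\le1/2$.

**Reduction to parameter estimation.** Set $\alpha_0=\beta^2/180$ and $a=15\alpha/\beta$. Then $a\le\beta/12$ and $\delta q\le a^2$. Given a learner with output $\hat P$, let $\hat\theta\in\Theta$ minimize $d_{\rm H}(P_{\hat\theta},\hat P)$. By the triangle inequality and (3), the error $U=\hat\theta-\theta$ satisfies
$$\mathbb E\|U\|^2\le a^2q\quad\text{for every }\theta\in\Theta,\qquad\|U\|^2\le q\quad\text{always}.\tag{4}$$

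Permuting the input at random preserves privacy and (4). We may therefore assume that the law of $\hat\theta$ depends only on the *table* $(N_j,S_j)_{j\le m}$. Here $N_j$ counts the records at design point $j$, and $S_j$ is the sum of their labels. Two tables with the same counts $N_j$ are realized by datasets at distance $\frac12\|S-S'\|_1$. Write
$$\lambda=N/m,\qquad Z_j=S_j-N_j\tanh\theta_j,$$
and fix an orthonormal basis $f_1,\dots,f_q$ of $V$.

### C.2 Accuracy forces correlation

Draw $\theta=\sum_l\vartheta_lf_l$, where the $\vartheta_l$ are independent with density $\varphi(u)=\beta^{-1}\cos^2(\pi u/2\beta)$ on $[-\beta,\beta]$. Then $\theta\in\Theta$. The density $\varphi$ vanishes at the endpoints and has Fisher information $\pi^2/\beta^2$.

The derivative of the log-likelihood with respect to $\vartheta_l$ is $\langle Z,f_l\rangle$. Integration by parts in $\vartheta_l$ gives
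$$\mathbb E\Big[\langle U,f_l\rangle\Big(\langle Z,f_l\rangle+\frac{\varphi'(\vartheta_l)}{\varphi(\vartheta_l)}\Big)\Big]=1.$$
We sum over $l$, use $U\in V$, and apply Cauchy–Schwarz and (4) to the second term:
$$\mathbb E\langle U,Z\rangle\ge q-\frac{\pi aq}{\beta}\ge\frac q2.\tag{5}$$
Since $\mathbb E\|Z\|^2\le N=2q\lambda$, Cauchy–Schwarz also gives
$$\lambda\ge\frac1{8a^2}.\tag{6}$$

### C.3 Group privacy limits correlation

We keep the prior from C.2. We use twice that a variable $W\ge0$ with $\mathbb EW\le\omega$ satisfies
$$\mathbb E\big[W\mathbf 1\{W>2\omega\}\big]\le\frac{2\operatorname{Var}W}{\omega}.\tag{7}$$
This holds because $W-\mathbb EW\ge\max\{W/2,\omega\}$ on the event $W>2\omega$.

**Truncation.** Let $\tilde Z_j=Z_j\mathbf 1\{N_j\le2\lambda\}$. By (7),
$$\mathbb E(Z_j-\tilde Z_j)^2\le\mathbb E[N_j\mathbf 1\{N_j>2\lambda\}]\le2.$$
Hence $|\mathbb E\langle U,Z-\tilde Z\rangle|\le a\sqrt q\sqrt{2m}=2aq\le q/4$, and (5) gives
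$$\mathbb E\langle U,\tilde Z\rangle\ge q/4.\tag{8}$$

Let $\mathcal F$ be the $\sigma$-algebra generated by $\theta$ and the counts $N_j$. Given $\mathcal F$, each $Z_j$ is a sum of $N_j$ independent centered terms with variance at most $1$ and absolute value at most $2$. Its fourth moment is thus at most $4N_j+3N_j^2\le7N_j^2$. So the $\tilde Z_j$ are conditionally independent and centered, with second moments at most $2\lambda$ and fourth moments at most $28\lambda^2$.

**Coupling.** Let $b$ be an integer with $1\le b\le\min\{m,K/(2\sqrt\lambda)\}$, and let $B$ be a set of at most $b$ design points. We form a second table by redrawing $S_j$, independently given $\mathcal F$, for each $j\in B$ with $N_j\le2\lambda$. Let $\tilde Z'$ and $U'$ be the truncated residuals and the estimation error for this table. Then $U'$ has the same law as $U$, and it is independent of $\tilde Z_B$ given $\mathcal F$.

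**Distance.** Let $W=\|\tilde Z_B\|^2$ and $W'=\|\tilde Z'_B\|^2$, and let $G$ be the event that both are at most $4b\lambda$. On $G$,
$$\tfrac12\|S-S'\|_1=\tfrac12\|\tilde Z_B-\tilde Z'_B\|_1\le2b\sqrt\lambda\le K.$$
Applying (7) conditionally on $\mathcal F$ with $\omega=2b\lambda$ gives $\mathbb E[W\mathbf 1\{W>4b\lambda\}]\le28\lambda$, and likewise for $W'$. Therefore
$$\mathbb E[W\mathbf 1_{G^c}]\le28\lambda+4b\lambda\Pr[W'>4b\lambda]\le56\lambda.\tag{9}$$

**Correlation within a block.** Let $u_B=\mathbb E\|U_B\|^2$. For bounded $\phi\ge0$ and $d(x,x')\le K$, privacy implies
$$\mathbb E\phi(M(x))\le e\,\mathbb E\phi(M(x'))+\delta\sup\phi.$$
Condition on $\theta$ and both tables, and take $\phi(\hat\theta)=\langle\hat\theta_B-\theta_B,\tilde Z_B\rangle^2$. On $G$ we have $\phi\le4qb\lambda$. Averaging gives
$$\mathbb E\big[\langle U_B,\tilde Z_B\rangle^2\mathbf 1_G\big]\le e\,\mathbb E\langle U'_B,\tilde Z_B\rangle^2+4\delta qb\lambda\le6\lambda u_B+4a^2b\lambda.$$
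The last step uses conditional independence and $\delta q\le a^2$. On $G^c$ we use Cauchy–Schwarz and (9). Together,
$$\mathbb E\langle U_B,\tilde Z_B\rangle\le\sqrt{6\lambda u_B+4a^2b\lambda}+\sqrt{56\lambda u_B}\le10\sqrt{\lambda(u_B+a^2b)}.$$

**Summation.** Partition the design points into $\lceil m/b\rceil\le4q/b$ such blocks. By (4), $\sum_B(u_B+a^2b)\le5a^2q$. Cauchy–Schwarz and (8) give
$$\frac q4\le10\sqrt{\lambda\cdot\frac{4q}b\cdot5a^2q}\le45\,aq\sqrt{\lambda/b}.$$
Consequently,
$$\lambda\ge\frac b{(180a)^2}.\tag{10}$$

### C.4 Large groups and proof of Theorem 3.2

The following is a group version of the private Assouad lemma [24].

**Lemma C.1.** Let $(P_v)_{v\in\{-1,1\}^q}$ satisfy $d_{\rm TV}(P_v,P_{v'})\le K/(2N)$ whenever $v,v'$ differ in one coordinate. If $\delta\le1/2$, every $(K,1,\delta)$-private estimator $\hat v$ of a uniformly random $v$ gets at least $q/22$ coordinates wrong in expectation.

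*Proof.* Let $v,v'$ differ only in coordinate $l$. Couple $x\sim P_v^N$ and $x'\sim P_{v'}^N$ record by record so that $\mathbb E\,d(x,x')\le K/2$. Then $d(x,x')\le K$ with probability at least $1/2$.

For such a pair, let $p$ and $p'$ be the probabilities that $\hat v_l$ is wrong on $x$ and on $x'$. Privacy gives $1-p\le ep'+\delta$, so $p+p'\ge1/(2e)$. Averaging shows that coordinate $l$ is wrong with probability at least $1/(8e)>1/22$. ∎

Apply the lemma to $\theta_v=5a\sum_lv_lf_l\in\Theta$, with $\hat v_l$ the sign of $\langle\hat\theta,f_l\rangle$. Each wrong sign contributes at least $25a^2$ to $\|U\|^2$, so the conclusion of the lemma would contradict (4). Its hypothesis must therefore fail. By (3), adjacent distributions have total variation distance at most $5a/\sqrt m$. Hence $5a/\sqrt m>K/(2N)$, which gives
$$\lambda\ge\frac K{10a\sqrt m}.\tag{11}$$

Now let $\tau=K/(2\sqrt\lambda)$. We have $\lambda\ge c\tau/a^2$ in each of three cases:

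- If $\tau<1$, this follows from (6).
- If $1\le\tau\le m$, it follows from (10) with $b=\lfloor\tau\rfloor$.
- If $\tau>m$, then (11) gives $\lambda\ge\tau^2/(25a^2m)\ge\tau/(25a^2)$.

Thus $\lambda^{3/2}\ge cK/(2a^2)$. Since $N=m\lambda$, $m\ge D/2$ and $a=15\alpha/\beta$, this inequality, (6) and (11) give the three terms of Theorem 3.2. ∎

### C.5 Proof of Proposition 3.6

**Item 1.** Write $Z=\sum_{i=1}^Nz_i$, where $z_i$ is the contribution of record $i$. Let $U'$ be the error after record $i$ is replaced by an independent copy. Set $X=\langle U,z_i\rangle$ and $X'=\langle U',z_i\rangle$. Then $\mathbb EX'=0$ and $\mathbb EX'^2\le\mathbb E\|U\|^2/m\le a^2$. Both variables are bounded in absolute value by $2\sqrt q$.

Applying privacy to the positive and negative parts gives
$$\mathbb EX\le(e^{1/K}-1)\,\mathbb E|X'|+\frac{4\delta\sqrt q}K\le\frac{6a}K.$$
Inequality (5) did not use privacy, so $q/2\le6aN/K$.

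**Item 2.** By a volume bound, the ball of radius $12a\sqrt q$ around $0$ in $V$ contains $2^q$ points with pairwise distances greater than $6a\sqrt q$. They lie in $\Theta$, and the balls of radius $3a\sqrt q$ around them are disjoint. Under each such $\theta$, the estimator lands in the corresponding ball with probability at least $8/9$.

By (3), samples from $P_\theta^N$ and $P_0^N$ can be coupled to be within distance $10aN$ with probability at least $1/2$. Pure privacy then implies that, under $P_0^N$, each ball has probability at least $\frac7{18}e^{-1-10aN/K}$. Summing over the balls gives $10aN/K\ge q\log2-2\ge q/3$, since $q\ge6$.

**Item 3.** Let $\gamma=50\alpha^2\le1$. For $v\in\{-1,1\}^q$, let $P_v$ put mass $\gamma/q$ on each symbol $(l,v_l)$ and mass $1-\gamma$ on one further symbol. This model has $2^q\le2^D$ elements. If $v,v'$ differ in $k$ coordinates, then $d_{\rm H}^2=2\gamma k/q$ and $d_{\rm TV}=\gamma k/q$.

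Rounding a learner's output to the nearest $P_v$ gives at most $2\alpha^2q/\gamma=q/25$ wrong coordinates in expectation. Lemma C.1 forces $\gamma/q>K/(2N)$, i.e., $N>Kq/(100\alpha^2)$. ∎

## D Proof of Theorem 3.7

If no dataset is stable, the mechanism always aborts. Otherwise, let $t(x)$ be the distance from $x$ to the set of stable datasets.

**Center.** We use the points $T(y)$, indexed by stable datasets $y$, with penalties
$$c_x(y)=\begin{cases}8\Delta^2\,d(x,y)/K_0&\text{if }d(x,y)\le K_0/2,\\\infty&\text{otherwise.}\end{cases}$$
Let $h(x)$ be their center, and set $h(x)=0$ if all penalties are infinite.

The points with finite penalty are pairwise within $\Delta$. The center lies in their convex hull, so it is within $\Delta$ of each of them. In particular, $\|h(x)-T(x)\|\le\Delta$ for stable $x$. Comparing an active $y$ with a nearest stable dataset gives $\Delta^2-c_x(y)\ge-8\Delta^2t(x)/K_0$, that is,
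$$d(x,y)\le t(x)+K_0/8.\tag{12}$$

**Sensitivity.** Suppose that $t(x)\le4\ell K/\varepsilon$ and $d(x,x')\le K$. Then $t(x)\le K_0/10$ and $K\le K_0/40$, so $t(x')\le K_0/8$. By (12), every index that is active for $x$ or for $x'$ is within $K_0/2$ of both. Its two penalties are thus finite and differ by at most $8\Delta^2K/K_0$. Lemma 3.3 gives
$$\|h(x)-h(x')\|^2\le8\Delta^2K/K_0.\tag{13}$$

**Mechanism.** Add Laplace noise of scale $2K/\varepsilon$ to $t(x)$, and abort if the result exceeds $2\ell K/\varepsilon$. Otherwise output a draw from $\mathcal N(h(x),\sigma^2I)$. On a stable dataset, the abort probability is $\delta/6$.

**Privacy.** Let $d(x,x')\le K$. The decision to abort is $(K,\varepsilon/2,0)$-private. If $t(x)\le4\ell K/\varepsilon$, then by (13) the two Gaussians are $(\varepsilon/2,\delta/2)$-indistinguishable, and composition gives the claim. Otherwise the mechanism aborts on $x$ except with probability at most $\delta/6$. In that case $\Pr[M(x)\in E]\le e^{\varepsilon/2}\Pr[M(x')\in E]+\delta/6$ for every $E$. ∎

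## E Proofs for Section 4

### E.1 Proof of Proposition 4.1

Let $p,p'$ be the densities of $P,Q$. By symmetry, assume that $s=\mathbb E_P|\Lambda|\ge\mathbb E_Q|\Lambda|$. Pointwise, $(\sqrt p-\sqrt{p'})^2\le(p+p')\Lambda^2/4$, so $d_{\rm H}^2\le C_1s^2/2$. Since also $d_{\rm H}^2\le2$,
$$d_{\rm H}(P,Q)\le\sqrt{2C_1}\,\min\{1,s/2\}.$$
The Paley–Zygmund inequality gives $P(|\Lambda|\ge s/2)\ge1/(4C_1)$. Using $|e^u-1|\ge\frac12\min\{1,|u|\}$, we obtain
$$d_{\rm TV}(P,Q)=\tfrac12\,\mathbb E_P|e^\Lambda-1|\ge\frac{\min\{1,s/2\}}{16C_1}.$$
The claim follows from $16\sqrt2<23$. ∎

### E.2 Proof of Corollary 4.2

**Upper bound.** Log-likelihood ratios of Gaussians are quadratic polynomials, so the model is regular by Proposition 4.1. By Pinsker's inequality, a net of the parameters with mesh $\rho/(nR)^C$ is a total variation $\rho$-cover. The model therefore has dimension $O(n^2\log(nR))$, and Theorem 3.1 applies.

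**Lower bound.** Let $q=n(n-1)/2$, and let $A$ be a large constant. For $v\in\{-1,1\}^q$, let $\Sigma_v$ be the symmetric matrix with unit diagonal and entries $A\alpha v_{ij}/n$ for $i<j$. If $\alpha\le1/(2A)$, then $\|\Sigma_v-I\|_F\le1/2$, so $\mathcal N(0,\Sigma_v)$ belongs to the model.

For centered Gaussians with covariances between $I/2$ and $2I$, the total variation distance equals $\min\{1,\|\Sigma-\Sigma'\|_F\}$ up to universal constants [27, Theorem 1.1]. If $v,v'$ differ in $k$ coordinates, their distributions are thus at distance $\Theta(A\alpha\sqrt k/n)$.

Round a learner's output to the member of this family that is nearest in total variation. This gives at most $Cn^2/A^2$ wrong coordinates in expectation, which is less than $q/22$ for large $A$. Lemma C.1 then forces $CA\alpha/n>K/(2N)$, i.e., $N\ge cKn/\alpha$. ∎
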